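# Which Training Window Is the Hardest?

Claude

*Autonomous unpublished manuscript*

## A Worst-Step Proof of the Window-level Influence Error Bound

## Abstract

Error bounds for trajectory-based data attribution are usually obtained by following the error through every step of training. Xu et al. (2026) prove the main theorem on their Window-level Influence Estimator (WIE) in this way. We give a simpler proof that linearizes a single SGD step. When time is measured on an exponential scale, the window with the largest error per unit time consists of one step. At that step the accumulated error cancels, leaving exactly the constant in the theorem. The proof needs one integral and the inequality $1+x\le e^x$, and it solves no recurrence. Under the original assumptions it also gives a stronger bound, in which the two endpoint exponentials are subtracted rather than added.

## 1 Introduction

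Trajectory-based attribution predicts the effect of deleting a training point by linearizing the SGD updates (Hara et al., 2019). WIE (Xu et al., 2026) makes this prediction for any training window $[t_1,t_2]$. Its main theorem assumes neither convexity nor convergence, and bounds the expected error by

$$
\frac{\tilde B}{M_H}\left(e^{M_H\eta_{\max}t_2}+e^{M_H\eta_{\max}t_1}-2\right). \tag{1}
$$

Here $M_H$ bounds the Hessians, $\eta_{\max}$ bounds the step sizes, and $\tilde B$ bounds the error of one linearization.

The difficulty is that the error made at a step depends on the error accumulated before it. The existing proof derives a recurrence for the error, unrolls it, estimates a geometric series, and adds the resulting bounds at $t_1$ and $t_2$. Its corollary for decaying step sizes requires a second unrolling.

In this paper, we show that **it suffices to examine the worst step**. Fix an increasing clock $w_t$ with $w_0=1$, and let $K$ be the largest change in the error per unit of clock time over all steps. Every window then has error at most $K(w_{t_2}-w_{t_1})$. This includes the window from the start of training to the worst step, so the error accumulated before that step is already bounded in terms of $K$. For an exponential clock, estimating the worst step $t$ gives

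$$
KM_Hw_t\le KM_H(w_t-1)+\tilde B,
$$

and hence $K\le\tilde B/M_H$.

Our contributions are:

- We give a short, self-contained *worst-step proof* of (1), with the same assumptions and the same constant.
- The same proof gives a stronger bound for every mini-batch sequence, from which the result for decaying step sizes follows in one line.
- A separate example shows that the stronger bound cannot be improved by a universal constant factor.

## 2 Related Work

**Error bounds along the trajectory.** Hara et al. (2019) introduced the linearized estimator and bounded its final error for convex and non-convex losses. Wang et al. (2025) treat decaying step sizes and Hessian norms, and Deng et al. (2026) study the accumulation of residuals under AdamW. Shi et al. (2025) split the local error into the Hessian term of the deleted point and the Taylor remainder of the retained batch. They propagate both through matrix products, and bound the final error in terms of the cumulative step size under a gradient bound. The same two local terms appear in our integral.

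**Window-level bounds.** Xu and Wu (2025) give an earlier window bound, exponential in both endpoints, with a six-step proof. The closest work, and the simplest earlier proof of (1) that we know, is Appendix B of Xu et al. (2026). Our local estimate is their per-step inequality, which we derive from one integral identity. The main difference is that we apply it once and do not iterate it.

**Weighted norms and majorants.** The tools behind our argument are classical. Bounds such as (1) are of the type introduced by Gronwall (1919). Using an exponentially weighted maximum to absorb accumulated error is the method of Bielecki (1956); see Corduneanu (1984). Comparing vector increments with scalar increments is the majorizing-sequence technique from the Newton–Kantorovich theorem (Ortega, 1968; Miel, 1980). We apply Bielecki's weighting to the increments, because a window error is a sum of increments. No result from these works is assumed.

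## 3 Preliminaries and Problem Formulation

### 3.1 Setup

The training points are $z_1,\dots,z_N$, and $z_j$ is the point to be deleted. Each loss $\ell(z_i;\cdot)$ is twice differentiable on $\mathbb R^p$, or on an open convex set containing both trajectories below. We write $g(z;\theta)=\nabla_\theta\ell(z;\theta)$. Vectors carry the Euclidean norm and matrices the operator norm.

### 3.2 SGD and Leave-One-Out Trajectories

The original run and the leave-one-out (LOO) run share their initialization $\theta^{[0]}=\theta_{-j}^{[0]}$, mini-batches $S_t$, and step sizes $\eta_t$. For $0\le t<T$,

$$
\begin{aligned}
\theta^{[t+1]}&=\theta^{[t]}-\frac{\eta_t}{|S_t|}\sum_{i\in S_t}g(z_i;\theta^{[t]}),\\
\theta_{-j}^{[t+1]}&=\theta_{-j}^{[t]}-\frac{\eta_t}{|S_t|}\sum_{i\in S_t\setminus\{j\}}g(z_i;\theta_{-j}^{[t]}).
\end{aligned} \tag{2}
$$

We denote the cumulative step size by $\tau_t=\sum_{k<t}\eta_k$.

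### 3.3 Problem Formulation

Let $\mu^{[t]}=\theta_{-j}^{[t]}-\theta^{[t]}$. For $0\le t_1<t_2\le T$, the quantity to be estimated is

$$
\Delta\theta_{-j}^{[t_1,t_2]}=\mu^{[t_2]}-\mu^{[t_1]}.
$$

## 4 Window-level Influence Estimator

Let $H_i^{[t]}=\nabla_\theta^2\ell(z_i;\theta^{[t]})$, and let $H^{[t]}$ be the average of these matrices over $i\in S_t$. Starting from $\hat\mu^{[0]}=0$, define

$$
\hat\mu^{[t+1]}=(I-\eta_tH^{[t]})\hat\mu^{[t]}+b_t,
\qquad
b_t=\mathbf 1_{j\in S_t}\frac{\eta_t}{|S_t|}\,g(z_j;\theta^{[t]}). \tag{3}
$$

The WIE estimate is

$$
\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}=\hat\mu^{[t_2]}-\hat\mu^{[t_1]}.
$$

Equation (13) of Xu et al. (2026), including its pre-window term, is this definition with (3) written out as a sum of matrix products.

## 5 Theoretical Guarantee

**Theorem 1 (Window-level error bound).** *Suppose the per-sample Hessians are $L_H$-Lipschitz, the matrices $H^{[t]}$ and $H_j^{[t]}$ have norm at most $M_H$, and the two runs stay within distance $M$. Suppose also that batches have size at least $S_{\min}$ and step sizes lie in $[0,\eta_{\max}]$. Put $\tilde B=M_HM/S_{\min}+L_HM^2/2$. Then every window satisfies*

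$$
\big\|\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}\big\|
\le\frac{\tilde B}{M_H}\left(e^{M_H\tau_{t_2}}-e^{M_H\tau_{t_1}}\right). \tag{4}
$$

*In particular, the expected error is at most (1).*

The last assertion is Theorem 1 of Xu et al. (2026), stated formally as their Theorem 2. Appendix A gives the precise assumptions, the complete proof, and the corollary for decaying step sizes. Appendix B gives the sharpness example. Table 1 lists the steps of the earlier proof and what replaces them.

*Table 1: Comparison of the two proofs.*

| Task | Xu et al. (2026) | This paper |
|---|---|---|
| Linearization | A residual, per-sample Taylor remainders, and their average | One integral |
| Where it is applied | Every step before $t_2$ | The worst step |
| Accumulated error | Unroll a recurrence and bound a geometric series | Cancel one term |
| General windows | Add two endpoint bounds | Immediate from the definition of $K$ |
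| Decaying step sizes | Unroll again and bound a product | Read off from (4) |

## 6 Conclusion

On an exponential clock, the hardest training window is a single step. Estimating that step proves the WIE error bound for all windows and all step-size schedules at once.

## Limitations

**Scope of the simplification.** The earlier proof is already elementary, and ours is still an argument of Gronwall type. The saving is the work listed in Table 1. The stronger form (4) could also be extracted from the earlier per-step inequality by solving the recurrence and then summing again over the window. Here it needs no extra step.

**Scope of the bound.** Like the original theorem, the result concerns plain SGD, assumes a deviation bound $M$, and controls absolute rather than relative error. The sharpness example uses $L_H=0$ and prescribed mini-batches. It does not show that the coefficient of $L_H$ is optimal.

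## References

- Adam Bielecki. 1956. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bulletin de l'Académie Polonaise des Sciences, Classe III*, 4:261–264.
- C. Corduneanu. 1984. Bielecki's method in the theory of integral equations. *Annales Universitatis Mariae Curie-Skłodowska, Sectio A*, 38.
- Junwei Deng, Pingbang Hu, Suliang Jin, Hao Lu, Jiachen T. Wang, Shichang Zhang, and Jiaqi W. Ma. 2026. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. *arXiv:2605.18814*.
- T. H. Gronwall. 1919. Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. *Annals of Mathematics*, 20(4):292–296.
- Satoshi Hara, Atsushi Nitanda, and Takanori Maehara. 2019. Data cleansing for models trained with SGD. *Advances in Neural Information Processing Systems*, 32.
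- George J. Miel. 1980. Majorizing sequences and error bounds for iterative methods. *Mathematics of Computation*, 34:185–202.
- James M. Ortega. 1968. The Newton–Kantorovich theorem. *American Mathematical Monthly*, 75:658–660.
- Yunxiao Shi, Shuo Yang, Yixin Su, Rui Zhang, and Min Xu. 2025. Cross-epoch bias in SGD-based leave-one-out influence: Analysis and accumulative correction. *arXiv:2510.26185*.
- Jiachen T. Wang, Dawn Song, James Zou, Prateek Mittal, and Ruoxi Jia. 2025. Capturing the temporal dependence of training data influence. In *International Conference on Learning Representations*.
- Jie Xu and Zihan Wu. 2025. Dynamic Influence Tracker: Measuring time-varying sample influence during training. *arXiv:2502.10793*.
- Jie Xu, Zihan Wu, Wenbo Pan, Yulong Ming, and Xiaohua Jia. 2026. When does training data matter? Dynamic data attribution via window-level influence estimation. Manuscript.

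## A Proof of the Error Bound

### A.1 Assumptions

We use the four assumptions of Xu et al. (2026), for all steps $t$ and indices $i$. As in (1), $M_H>0$.

- **(A1) Steps and batches.** $0\le\eta_t\le\eta_{\max}$ and $|S_t|\ge S_{\min}\ge1$.
- **(A2) Lipschitz Hessians.** The map $\theta\mapsto\nabla^2_\theta\ell(z_i;\theta)$ is $L_H$-Lipschitz.
- **(A3) Bounded Hessians on the original run.** $\|H^{[t]}\|\le M_H$ and $\|H_j^{[t]}\|\le M_H$.
- **(A4) Bounded deviation.** $\|\mu^{[t]}\|\le M$.

### A.2 Main Bound (formal)

**Theorem 2 (Estimation error bound).** *Every run satisfying (A1)–(A4) obeys (4) for all $0\le t_1<t_2\le T$. If the run is random and the assumptions hold almost surely, the expected error is at most (1).*

*Proof.* Put $\delta_t=\mu^{[t]}-\hat\mu^{[t]}$ and $w_t=e^{M_H\tau_t}$. The window error is $\|\delta_{t_2}-\delta_{t_1}\|$. A step with $\eta_t=0$ changes neither sequence, so we may assume that some step size is positive.

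**Step 1: Choose the worst step.** Let

$$
K=\max_{t:\,\eta_t>0}\frac{\|\delta_{t+1}-\delta_t\|}{w_{t+1}-w_t}.
$$

By the triangle inequality,

$$
\|\delta_v-\delta_u\|\le K(w_v-w_u)\qquad(0\le u\le v\le T). \tag{5}
$$

To prove (4), it therefore suffices to show that $KM_H\le\tilde B$. Fix a step $t$ attaining the maximum, and drop the superscript $[t]$.

**Step 2: Estimate that step.** Let $G(x)=|S_t|^{-1}\sum_{i\in S_t\setminus\{j\}}g(z_i;x)$, with Jacobian $G'$. By (2) and (3), this step moves

- the LOO run by $-\eta_tG(\theta+\mu)$,
- the original run by $-\eta_tG(\theta)-b_t$, and
- the estimate by $-\eta_tH\hat\mu+b_t$.

Subtracting the last two from the first and using $\hat\mu=\mu-\delta_t$, we obtain

$$
\frac{\delta_{t+1}-\delta_t}{\eta_t}
=H\hat\mu-G(\theta+\mu)+G(\theta)
=-H\delta_t+\int_0^1\big(H-G'(\theta+s\mu)\big)\mu\,ds. \tag{6}
$$

Here $H-G'(\theta)=\mathbf 1_{j\in S_t}H_j/|S_t|$, and $G'$ is $L_H$-Lipschitz by (A2). By (A1), (A3) and (A4), the integrand has norm at most $(M_H/S_{\min}+sL_HM)M$, which integrates to $\tilde B$.

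Since $\delta_0=0$ and $w_0=1$, inequality (5) gives $\|\delta_t\|\le K(w_t-1)$. Using in turn $x\le e^x-1$, the choice of $t$, and (6),

$$
KM_Hw_t\;\le\;K\,\frac{w_{t+1}-w_t}{\eta_t}\;=\;\frac{\|\delta_{t+1}-\delta_t\|}{\eta_t}\;\le\;KM_H(w_t-1)+\tilde B.
$$

Cancelling $KM_Hw_t$ leaves $KM_H\le\tilde B$, which proves (4).

Finally, $w_{t_2}-w_{t_1}\le e^{M_H\eta_{\max}t_2}-1$ and $e^{M_H\eta_{\max}t_1}\ge1$. So the error is at most (1) on every run satisfying the assumptions, and hence also in expectation. $\square$

### A.3 Stability under Exponential Decay

**Corollary 3 (Time-independent stability).** *Assume (A1)–(A4) and $\eta_t=\eta_0\gamma^t$ with $0<\gamma<1$. Put $S_\eta=\eta_0/(1-\gamma)$. Then*

$$
\big\|\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}\big\|
\le\tilde B\,S_\eta\,e^{M_HS_\eta}\,(\gamma^{t_1}-\gamma^{t_2}).
$$

*Proof.* Apply the mean value theorem to the right side of (4), with $\tau_t=S_\eta(1-\gamma^t)\le S_\eta$. $\square$

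The constant in Corollary 3 of Xu et al. (2026) has $2$ in place of $\gamma^{t_1}-\gamma^{t_2}$.

## B Sharpness of the Bound

This example is not used in Appendix A.

**Proposition 4.** *Theorem 2 becomes false if the right side of (4) is multiplied by any constant smaller than $1$.*

*Proof.* Fix $h,M,\eta>0$ and an integer $n\ge2$. Take $p=1$, constant step size $\eta$, and

$$
\ell(z;\theta)=-\tfrac h2\theta^2+z\theta,\qquad z_j=0.
$$

Let each batch contain $z_j$ and $n-1$ previously unused points. Then (A1)–(A3) hold with $S_{\min}=n$, $M_H=h$, and $L_H=0$.

Start at $\theta^{[0]}=-nM/(\eta h)$, and choose the values of the new points so that $\theta^{[t]}=(n-1)M$ for all $t\ge1$. Then $b_0=M$, and $b_t=-\eta h(1-1/n)M$ for $t\ge1$. Equations (2) and (3) become

$$
\mu^{[t+1]}=\big(1+\eta h(1-\tfrac1n)\big)\mu^{[t]}+b_t,
\qquad
\hat\mu^{[t+1]}=(1+\eta h)\hat\mu^{[t]}+b_t.
$$

For $t\ge1$, their solutions are

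$$
\mu^{[t]}=M,\qquad
\hat\mu^{[t]}=\big(1-\tfrac1n\big)M+\tfrac Mn(1+\eta h)^{t-1}.
$$

Thus (A4) holds, and $\tilde B/M_H=M/n$. For $\eta=1/m$ and $T=2m$, the error on the window $[m,2m]$ equals

$$
\tfrac Mn\left((1+h/m)^{2m-1}-(1+h/m)^{m-1}\right).
$$

As $m\to\infty$, this tends to $\frac Mn(e^{2h}-e^h)$, which is the right side of (4). $\square$
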